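\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sv}{\mathrm{sv}}
\newcommand{\pl}{\Lambda^{O(1)}}

\begin{document}
\title{Tilting to the Boundary:\\ Non-negative Matrix Factorization With Smoothed Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-negative matrix factorization (NMF) is hard in the worst case, and provable algorithms typically assume anchors, well-filled faces, sparsity or independence. We show that a small amount of randomness can replace these assumptions. An adversary chooses any $W$ of rank $r$ and any non-negative weight matrix with a bounded number of distinct values in each column. The nonzero weights are then perturbed at scale $\sigma$. If every column has $\mathrm{poly}(r/\sigma)$ nonzero entries, we recover $W$ to inverse-polynomial accuracy in polynomial time, wherever the zeros are and even if there are none. When the nonzero weights are bounded away from zero we also find every zero. This gives the exact factorization under a counting form of subset separability and, for positive $W$, whenever the factorization is unique. The same theorem extends independent component analysis to non-negative sources driven by arbitrarily dependent hidden states. The proof reduces the analysis of a semidefinite program in any dimension to a single statement about exponential tilts in the plane.
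\end{abstract}

\section{Introduction}

Many data sets are additive mixtures of a few unobserved sources. NMF describes them by an equation $M=AW$ between non-negative matrices. The rows of $M\in\R^{n\times m}$ are the observations, the rows of $W\in\R^{r\times m}$ are the sources, and $A\in\R^{n\times r}$ holds the weights. In applications the weights of different sources are strongly dependent.

\textbf{Example 1.} A topic may be absent from a document, incidental to it, or central to it. These coarse levels follow complicated rules: some topics exclude each other, and some appear only together. The exact weight fluctuates around its level.

\textbf{Example 2.} A cell type may be depleted, normal or enriched in a tissue sample, and a disease moves many cell types at once. Common cell types are never absent, so their columns of $A$ have no zeros.

NMF is NP-hard \citep{Vav}. It is solvable in polynomial time when it is separable, that is, when each source appears unmixed in the data \citep{DS,AGKM}. Ge and Zou \citep{GZ} introduced the much weaker condition of \emph{subset separability}: for all $i\ne j$, some row uses source $i$ but not source $j$. They identified it as a necessary condition for uniqueness. Their Face-Intersect algorithm needs more, namely faces on which one data point lies inside the convex hull of the others. Their sample bound for faces with $d$ vertices grows like $(4d)^d$. This leaves open whether the necessary condition itself can support an efficient algorithm.

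Other approaches have their own requirements. Scattering conditions \citep{HSS} and facet-based conditions \citep{AG} give uniqueness, but lead to non-convex or combinatorial searches. Alternating methods are analyzed from a warm start \citep{LLR,LL}. Binary weights can be found in time exponential in $r$ \citep{SHL}, or under Schur independence \citep{KT}. Dictionary learning algorithms use sparsity \citep{SWW,BKS}. The closest to our setting \citep{AV} allows many arbitrary sparse supports, together with some random supports and symmetric values. Independent component analysis (ICA) \citep{Comon,FJK,GVX} needs independent weights. Its extensions to dependent variances \citep{HH} and to pairwise mean independence \citep{RSZ} still require them to be uncorrelated.

\paragraph{Our Results} We give a smoothed analysis \citep{ST} of NMF. Here is a representative case. Fix $\kappa$, let $B\in\{0,1,\dots,\kappa\}^{n\times r}$ be arbitrary, and obtain $A$ by adding an independent uniform number in $[0,\sigma]$ to each nonzero entry. Assume only that each column has $\mathrm{poly}(r/\sigma)$ nonzero entries and that $W$ has rank $r$. Then we find the zero pattern of $A$ from $AW$ in polynomial time. If each ordered pair of sources is separated by $r-1$ rows, we find $A$ and $W$ exactly.

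The underlying theorem concerns any matrix $A$ whose entries are independent given hidden labels, with a bounded number of labels per column. The labels are arbitrary, the laws of the entries are unknown, and small adversarial noise is allowed. We know of no earlier polynomial-time guarantee for this class. The exponent of the running time depends on $\kappa$ and on the perturbation laws, and our proof does not make it explicit.

\paragraph{Organization} We explain the geometry (Sec.~2), define the model (Sec.~3) and state the main theorems (Sec.~4). Section 5 gives a test that recognizes a source, and Section 6 turns it into an algorithm. Section 7 treats generative models. The main ideas are in the text and the proofs are in the appendix.

\section{Geometric intuition}

We write $M^t$ for row $t$ of $M$, viewed as a column vector. After a projection we may assume $m=r$. The data lie in the cone generated by $W^1,\dots,W^r$, which we call its vertices. Let $U^1,\dots,U^r$ be the dual basis. The weight of source $j$ in a point $x$ is then $\ip{U^j}{x}$.

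\begin{definition}[splitting]
A splitting is a pair $h,w\in\R^r$ with $\ip hw=1$. It assigns to a point $x$ the \emph{height} $\ip hx$ and the \emph{shadow} $x-\ip hx w$. The true splittings are the pairs $(U^i,W^i)$.
\end{definition}

Face-Intersect works with points on the boundary of the cone. We may have no such points, but non-negativity provides a substitute. Reweight the data distribution by $e^{u\ip{U^j}{x}}$ and let $u\to-\infty$. The mass collapses onto a hyperplane where $\ip{U^j}{x}$ is constant. Unless $w$ is parallel to this hyperplane, the shadow of a point on it determines the height.

For a true splitting, on the other hand, height and shadow are independent given one hidden label. This remains so after any exponential tilt. We will show that only true splittings can reconcile these two facts. The extreme tilts appear only in the analysis, and the algorithm uses a bounded number of ordinary moments.

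\paragraph{Conventions} We write $\sv_k$ for the $k$-th largest singular value. As in \citep{GZ}, $W$ is \emph{$\alpha$-robust} if its rows have norm at most $1$ and $\sv_r(W)\ge\alpha$. For polynomials, $f\preceq g$ means that $g-f$ is a sum of squares. Exact recovery and uniqueness are meant up to permuting and rescaling the sources. We assume $r\ge2$ and count arithmetic operations on real numbers.

\section{Smoothed factorizations}

Fix \emph{base laws} $\nu_1,\dots,\nu_\kappa$, not necessarily distinct. Each is a probability law on $[0,\infty)$ that has no atoms and satisfies $\int e^{ut}d\nu_\tau(t)<\infty$ for some $u>0$. All constants in this paper depend only on this list.

\begin{definition}[smoothed matrix]
An adversary chooses labels $L\in\{0,\dots,\kappa\}^{n\times r}$. For each column $j$ and label $\tau\ge1$ it also chooses an offset $b_{j\tau}\in[0,1]$ and a scale $s_{j\tau}\in[\sigma,1]$. The resulting $\sigma$-smoothed matrix is
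\[
A_{tj}=\begin{cases}0&\text{if }L_{tj}=0,\\ b_{j\tau}+s_{j\tau}\xi_{tj}&\text{if }L_{tj}=\tau\ge1,\end{cases}
\]
where the $\xi_{tj}\sim\nu_{L_{tj}}$ are independent. Row $t$ \emph{separates} $(i,j)$ if $L_{ti}\ne0$ and $L_{tj}=0$.
\end{definition}

\textbf{Example.} The perturbed integer matrix of the introduction, divided by $\kappa$, is $(\sigma/\kappa)$-smoothed. With $\kappa=1$ we get random values on an arbitrary zero pattern, and if all labels equal $1$ we get ICA. In general the rows of $L$ may all be different, so there are no clusters to look for.

Neither the bound on the number of labels nor the absence of atoms can simply be dropped.

\begin{proposition}\label{prop:need}
Let all base laws equal one law $\nu$ on $[0,1]$, here possibly with atoms. Let $W,W'$ be invertible $2\times2$ matrices whose cones share an interior point. For small $\sigma$ there are randomized adversaries, one for $W$ and one for $W'$, whose data have
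\begin{enumerate}\itemsep=0pt
\item the same distribution, if $\kappa$ is unrestricted;
\item the same distribution with $\kappa=k^2$, if $\nu$ is supported on $k$ points;
\item the same row moments up to order $D$, with $\kappa=\binom{D+2}{2}$.
\end{enumerate}
\end{proposition}

Our plan has three steps, and it reaches the vertices before the facets.
\begin{enumerate}\itemsep=0pt
\item Write down polynomial equations whose solutions are the true splittings.
\item Solve them approximately by semidefinite programming.
\item Read off the zeros of $A$, and use them to compute the factors exactly.
\end{enumerate}

\section{Robust algorithm for smoothed NMF}

For $p,\sigma,\alpha,\delta\in(0,1]$ put $\Lambda=2r/(p\sigma\alpha\delta)$. The algorithm is given these parameters and $r$. It depends on the base laws only through a few constants.

\begin{theorem}\label{thm:main}
There is a constant $C$ with the following property. Let $A$ be $\sigma$-smoothed, with $n\ge\Lambda^C$ rows and at least $pn$ nonzero labels in each column. Let $W$ be $\alpha$-robust, and let each row of $\hat M$ be within distance $\epsilon\le\Lambda^{-C}$ of the corresponding row of $AW$. With probability at least $1-\delta$, Algorithm~\ref{alg} outputs $\hat W$ such that, for some permutation $\pi$ and all $i$,
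\[
\Big\|\hat W^{\pi(i)}-W^i/\|W^i\|\Big\|\le\delta .
\]
The running time is polynomial in $n$ and $m$. The matrix $W$ may have entries of either sign, and both $W$ and the noise may be chosen after $A$ is drawn.
\end{theorem}

Without noise we can remove $p$ and $\alpha$ and make the answer exact.

\begin{theorem}\label{thm:exact}
Suppose the base laws are supported on $[0,1]$. There is a constant $C'$ with the following property. Let $A$ be $\sigma$-smoothed, with all offsets at least $\sigma$ and at least $(2r/\sigma)^{C'}$ nonzero entries in each column. Let $W\ge0$ have rank $r$. Given $M=AW$, in time polynomial in $n$ and $m$ and with probability at least $0.9$, we can find the zero pattern of $A$. We also find $A$ and $W$ exactly if either
\begin{enumerate}\itemsep=0pt
\item every ordered pair of distinct sources is separated by at least $r-1$ rows, or
\item $W$ is entrywise positive and $M$ has a unique NMF of inner dimension $r$.
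\end{enumerate}
\end{theorem}

Subset separability asks for one separating row per pair. Condition 1 asks for $r-1$, however large $n$ is.

\begin{algorithm}
\caption{Tilt-Rank}\label{alg}
\begin{algorithmic}[1]
\STATE Express the rows of $\hat M$ in an orthonormal basis of its top $r$ right singular space.
\STATE From their moments, form the convex set of matrices $\mathcal K$ of Definition~\ref{def:K}.
\FOR{$k=1$ to $r$}
\STATE Draw an $r\times r$ matrix $\Gamma$ with independent $N(0,\rho^2)$ entries, where $\rho=\alpha\delta/(40r^2)$.
\STATE Let $X_k$ maximize $\ip{\Gamma}{X}-\sum_{l<k}\mathrm{tr}(X_lX)$ over $X\in\mathcal K$.
\STATE Let $\hat W^k$ be the top left singular vector of $X_k$.
\ENDFOR
\STATE Choose signs so that $\hat A=\hat M\hat W^{-1}$ has positive column sums, and map $\hat W$ back to $\R^m$.
\end{algorithmic}
\end{algorithm}

\paragraph{Our approach}
\begin{itemize}\itemsep=0pt
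\item \textbf{A rank test.} For a true splitting, a small matrix of tilted moments has rank at most $\kappa+1$.
\item \textbf{Reduction to the plane.} In direction $U^j$, the test sees the other $r-1$ sources only through one scalar. It therefore depends on a bounded number of quantities.
\item \textbf{One certificate for all dimensions.} We prove that the test is sound in these few variables. The Positivstellensatz turns this into a fixed identity, which yields a sum-of-squares proof of bounded degree for every $r$.
\item \textbf{Rounding.} The set $\mathcal K$ is then close to a simplex with one vertex per source.
\end{itemize}

Several ingredients have precedents. Rank bounds are a standard way to detect latent classes \citep{AMR}. Derivatives of the characteristic function away from the origin are used for ICA in \citep{Yer,GVX}. Belkin and Sinha \citep{BS} used Hilbert's basis theorem to bound the number of moments that identify a parametric family. Turning a sum-of-squares proof of identifiability into an algorithm follows \citep{BKS}. The new steps are the rigidity statement, Lemma~\ref{lem:plane}, and the reduction that makes it independent of $r$ and of the labels.

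\section{Recognizing a vertex}

Choose a row of $L$ uniformly at random, call it $(\tau_1,\dots,\tau_r)$, and draw a fresh weight vector $a$ with these labels. Put $x=W^Ta$. Given $\tau_j$, the weight $a_j$ is independent of the remaining weights. Since $\E[aa^T]$ dominates the average covariance given the labels,
\begin{equation}\label{eq:cov}
\E[aa^T]\succeq cp\sigma^2I
\end{equation}
for a constant $c>0$.

\paragraph{The test} Let $\ell=2\kappa+6$. For $h,w,v\in\R^r$ define an $\ell\times\ell$ matrix of power series in $u$ by
\[
F_{kl}(u)=\E\Big[\ip hx^k\,\big\langle v,\,x-\ip hx w\big\rangle^l\,e^{u\ip vx}\Big],\qquad 0\le k,l<\ell .
\]
Take each minor of $F(u)$ of size $\kappa+2$, and take its coefficients of $u^0,\dots,u^D$. Call these coefficients $\Phi_e(h,w,v)$, where $e$ ranges over a finite index set. They are polynomials in $h,w,v$ and in the moments of $x$ of order at most $2\ell+D$.

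\begin{lemma}\label{lem:complete}
$\Phi_e(U^i,W^i,v)=0$ for all $e$, $i$ and $v$.
\end{lemma}

\paragraph{The planar problem} Write $\bar h_i=\ip h{W^i}$ and $\bar w_j=\ip{U^j}w$. A splitting is true, up to rescaling, exactly when $\bar h_i\bar w_j=0$ for all $i\ne j$.

Consider real variables $\lambda,\omega$, variables $b_\tau,s_\tau$ for $1\le\tau\le\kappa$, and variables $y_{\tau,k}$ for $0\le\tau\le\kappa$ and $0\le k\le4\ell$. Let $g_0=0$ and $g_\tau=b_\tau+s_\tau\xi_\tau$, where $\xi_\tau\sim\nu_\tau$. Let $\mathcal Y_\tau$ be the linear functional that sends $y^k$ to $y_{\tau,k}$. Define
\[
G_{kl}(u)=\sum_{\tau=0}^{\kappa}\E\,\mathcal Y_\tau\Big[(\lambda g_\tau+y)^k\big(g_\tau-\omega(\lambda g_\tau+y)\big)^l e^{ug_\tau}\Big],\qquad 0\le k,l<\ell .
\]
When $v=U^j$ we have $\ip vx=a_j$. Conditioning on $\tau_j$ then shows that $F=G$ under the substitution
\begin{equation}\label{eq:sub}
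\lambda=\bar h_j,\quad \omega=\bar w_j,\quad b_\tau=b_{j\tau},\quad s_\tau=s_{j\tau},\quad
y_{\tau,k}=\E\Big[\mathbf 1\{\tau_j=\tau\}\Big(\sum_{i\ne j}\bar h_ia_i\Big)^k\Big].
\end{equation}
Call a label $\tau$ \emph{spread} if the Hankel matrix $H_\tau=(y_{\tau,k+l})_{0\le k,l<\ell}$ is positive definite. Call it \emph{flat} if $y_{\tau,0}\ge0$ and $y_{\tau,k}=0$ for $1\le k\le2\ell-2$. On a flat label the other sources contribute nothing to the height.

\begin{lemma}[rigidity]\label{lem:plane}
Suppose $\omega\ne0$ and all $s_\tau>0$. Suppose every label is flat or spread, and at least one is spread. Then $\operatorname{rank}G(u)>\kappa+1$ for some $u<0$.
\end{lemma}

As $u\to-\infty$, the spread labels contribute a matrix of full rank. The difficulty is that the flat labels might cancel it, and we have no control over the relative size of the two parts. We compare the shapes of their spectra instead. The singular values of the spread part stay within a constant factor of each other, while consecutive singular values of the flat part drift apart. The sum of two such matrices cannot have low rank.

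\begin{theorem}\label{thm:cert}
There are constants $D$ and $q$, with $q$ a power of two, such that for all $i\ne j$,
\[
(\bar h_i\bar w_j)^{4q}\ \preceq\ \sum_e Q_e(h,w)\,\Phi_e(h,w,U^j)
\]
for some polynomials $Q_e$ of degree $O(1)$ with coefficients bounded by $\pl$.
\end{theorem}

\section{Finding vertices and facets}

The algorithm does not know $U^j$, so it imposes the test for all $v$ at once. Expand $\Phi_e=\sum_\beta\Phi_{e,\beta}(h,w)v^\beta$ and set
\[
\Psi(h,w)=(\ip hw-1)^2+\sum_{e,\beta}\Phi_{e,\beta}(h,w)^2 .
\]
Let $\hat\Psi$ be the same polynomial computed from the empirical moments. Fix an even constant $D'$ that is at least twice the degree of $\Psi$ and of each term in Theorem~\ref{thm:cert}. Let $R=4/\alpha$ and $\eta=\Lambda^{-C_1}$. We choose $C_1$ large, and then $C$ much larger. The exponents written $O(1)$ depend on neither.

\begin{definition}\label{def:K}
$\mathcal K$ is the set of matrices $\pE[wh^T]$, where $\pE$ ranges over linear functionals on polynomials in $(h,w)$ of degree at most $D'$ such that
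\[
\pE1=1,\qquad \pE f^2\ge0\ \text{ if }\deg f\le D'/2,\qquad |\pE f|\le R^{D'}\ \text{ for monomials }f,\qquad \pE\hat\Psi\le\eta .
\]
\end{definition}

Let $P_i=W^i(U^i)^T$ be the projection associated with the $i$-th true splitting.

\begin{theorem}\label{thm:K}
Under the hypotheses of Theorem~\ref{thm:main}, the following holds with probability at least $1-\delta/2$ over $A$. Every $P_i$ lies in $\mathcal K$, and every matrix in $\mathcal K$ is within Frobenius distance $\zeta=\pl\eta^{1/(8q)}$ of the convex hull of the $P_i$.
\end{theorem}

\paragraph{Finding all vertices} A random linear objective selects one $P_i$. Since $\mathrm{tr}(P_iP_j)=\mathbf 1\{i=j\}$, the penalty in Algorithm~\ref{alg} steers it away from those already found. The feasible set never changes, so errors do not accumulate.

\paragraph{Finding the facets} An accurate $\hat W$ shows which facets of the cone contain a given point. Once a facet is spanned by known points, linear algebra determines it exactly.

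\begin{lemma}\label{lem:zero}
Let $W$ be square and $\alpha$-robust, and let $\hat W$ satisfy the conclusion of Theorem~\ref{thm:main} with $\pi$ the identity. Suppose the nonzero entries of $A^t$ lie in $[1/K,K]$ and $\delta\le\alpha^2/(10rK^2)$. Then $A_{tj}\ne0$ if and only if $(AW\hat W^{-1})_{tj}>\alpha/(2K)$.
\end{lemma}

\paragraph{Running time.} Apart from the projection and the moments, the algorithm solves $r$ semidefinite programs of size $r^{O(1)}$. They are bounded, and the moments of a ball of inverse-polynomial radius around $(U^1,W^1)$ give a strictly feasible point. We need the optimum only within $\zeta$, so the ellipsoid method takes polynomial time.

\section{Generative models with large faces}

Theorem~\ref{thm:exact} keeps the nonzero weights away from zero. This is unnecessary when separating rows are frequent.

\begin{theorem}\label{thm:gen}
Let $W$ be $\alpha$-robust and let $n\ge(2r/p\sigma\alpha)^{C''}$ for a suitable constant $C''$. In each case below, $A$ and $W$ can be computed exactly from $AW$ in polynomial time, with probability at least $0.9$.
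\begin{enumerate}\itemsep=0pt
\item $A$ is $\sigma$-smoothed, the base laws have bounded densities, and each ordered pair of distinct sources is separated by at least $pn$ rows.
\item Each row of $A$ is drawn independently by choosing a set $S$ of known size $d$ and then a uniform probability vector supported on $S$. The law of $S$ is arbitrary, subject to $\Pr[i\in S,\,j\notin S]\ge p$ for all $i\ne j$. Here $\sigma=1$.
\end{enumerate}
\end{theorem}

Case 1 includes uniform entries on prescribed supports, as in the simulations of \citep{GZ}. Case 2 is the generative model of \citep{GZ} when all sampled faces have the same size. For such faces it replaces $(4d)^d$ by a fixed polynomial, for every $d\le r-1$.

\paragraph{Discussion} For weights with boundedly many levels, an inverse-polynomial perturbation makes NMF tractable under any dependence between the levels. Subset separability keeps a precise role: it is not needed to approximate the sources, and a counting form of it makes the answer exact. The result is theoretical, and we report no experiments. We do not treat general row normalizations. Proposition~\ref{prop:need} rules out unrestricted offsets in Theorem~\ref{thm:main}, but its example has no zeros. The smoothed complexity of subset-separable NMF with unrestricted offsets is not settled here.

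\appendix

\section{Limits of the smoothed model}

\begin{proof}[Proof of Proposition~\ref{prop:need}]
Choose $z$ such that $W^{-T}z$ and $W'^{-T}z$ both lie in $(0,1)^2$. Let $\xi,\xi'$ be independent with law $\nu\otimes\nu$, and put $x=z+\sigma W^T\xi+\sigma W'^T\xi'$. Then
\[
x=W^T(b+\sigma\xi),\qquad b=W^{-T}(z+\sigma W'^T\xi').
\]
The offset $b$ is independent of $\xi$ and lies in $[0,1]^2$ when $\sigma$ is small. An adversary for $W$ can thus produce $x$ by drawing $b$ afresh for each row. By symmetry, so can an adversary for $W'$. This proves Part 1. In Part 2, $b$ takes at most $k^2$ values. For Part 3, Carath\'eodory's theorem replaces each adversary's offset law by a law on $\binom{D+2}2$ points of its support with the same moments up to order $D$.
\end{proof}

\section{Detailed analysis of the rank test}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
The height is $a_i$ and the shadow is $z=\sum_{j\ne i}a_jW^j$. They are independent given $\tau_i$, and $\ip vx=a_i\ip v{W^i}+\ip vz$. Hence
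\[
F_{kl}(u)=\sum_\tau\Pr[\tau_i=\tau]\ \E\big[a_i^ke^{ua_i\ip v{W^i}}\,\big|\,\tau_i=\tau\big]\ \E\big[\ip vz^le^{u\ip vz}\,\big|\,\tau_i=\tau\big].
\]
This is a sum of at most $\kappa+1$ outer products, so its minors of size $\kappa+2$ vanish.
\end{proof}

\subsection{Rigidity in the plane}

We first describe the spectrum of a tilted Hankel matrix.

\begin{lemma}\label{lem:gap}
Let $\mu$ be a nonzero measure on $\R$ with no atoms, finite moments, and support bounded below. Let $J(u)=\big(\int t^{k+l}e^{ut}d\mu\big)_{0\le k,l<\ell}$. Then $\sv_{k+1}(J(u))/\sv_k(J(u))\to0$ as $u\to-\infty$, for $1\le k<\ell$.
\end{lemma}

\begin{proof}
Let $t_0$ be the minimum of the support, and put $\|P\|_u^2=\int P^2e^{u(t-t_0)}d\mu$. Fix $\varepsilon>0$. The restriction of $\mu$ to $[t_0,t_0+\varepsilon/2]$ is nonzero and atomless, so it defines a positive definite form on polynomials $P$ of degree less than $\ell$. Thus for all such $P$,
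\[
\int(t-t_0)^2P^2d\mu\le C_\varepsilon\int_{t_0}^{t_0+\varepsilon/2}P^2d\mu\le C_\varepsilon e^{-u\varepsilon/2}\|P\|_u^2\qquad(u<0).
\]
Splitting the integral at $t_0+\varepsilon$ gives $\|(t-t_0)P\|_u^2\le(\varepsilon^2+C_\varepsilon e^{u\varepsilon/2})\|P\|_u^2$. Since $\varepsilon$ is arbitrary,
\begin{equation}\label{eq:shrink}
\|(t-t_0)P\|_u\le o(1)\,\|P\|_u\quad\text{uniformly in }P\text{, as }u\to-\infty .
\end{equation}

Let $O_0,\dots,O_{\ell-1}$ be the monic orthogonal polynomials for this norm, and let $n_k=\|O_k\|_u$. Each $O_k$ has the least norm among monic polynomials of its degree. So $n_{k+1}\le\|(t-t_0)O_k\|_u=o(n_k)$.

The zeros of $O_k$ are real. If $O_k=(t-z)P$, then orthogonality to $P$ gives $(z-t_0)\|P\|_u^2=\ip{(t-t_0)P}{P}_u$. By \eqref{eq:shrink}, $z\to t_0$. Hence $O_k\to(t-t_0)^k$, and the matrix $T(u)$ of coefficients of the $O_k$ has an invertible limit. Finally
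\[
T(u)J(u)T(u)^T=e^{ut_0}\,\mathrm{diag}(n_0^2,\dots,n_{\ell-1}^2),
\]
so $\sv_{k+1}(J(u))$ is within a constant factor of $e^{ut_0}n_k^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plane}]
Write $G=G^{\rm sp}+G^{\rm fl}+G^0$. The first term collects the spread labels, and the second the flat labels $\tau\ge1$. The third is the contribution of label $0$ if that label is flat, and is zero otherwise. It has rank at most $1$.

\emph{The spread part.} Let $\mu'$ be the sum of the laws of the $g_\tau$ over spread labels. Let $t_*$ be the minimum of its support, and let $Z(u)=\int e^{ut}d\mu'$. For $k\ge1$, $\varepsilon>0$ and $u<0$,
\[
\frac1{Z(u)}\int(t-t_*)^ke^{ut}d\mu'\le\varepsilon^k+e^{u\varepsilon/2}\,\frac{\int(t-t_*)^kd\mu'}{\mu'([t_*,t_*+\varepsilon/2])},
\]
so the left side tends to $0$ as $u\to-\infty$. Pass to a sequence $u\to-\infty$ along which $\E e^{ug_\tau}/Z(u)$ converges for each spread $\tau$. The limits $\vartheta_\tau$ are non-negative and sum to $1$. Along this sequence,
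\[
\frac{G^{\rm sp}_{kl}(u)}{Z(u)}\ \longrightarrow\ \sum_{\tau\text{ spread}}\vartheta_\tau\,\mathcal Y_\tau\big[(\lambda t_*+y)^k(t_*-\omega\lambda t_*-\omega y)^l\big].
\]
The limit equals $T_1\big(\sum\vartheta_\tau H_\tau\big)T_2^T$, where $T_1$ and $T_2$ are triangular with diagonal entries $1$ and $(-\omega)^l$. It is therefore invertible. Consequently $\sv_\ell(G^{\rm sp})/\sv_1(G^{\rm sp})$ has a positive limit.

\emph{The flat part.} Let $\mu=\sum y_{\tau,0}\,\mathrm{law}(g_\tau)$, summed over flat $\tau\ge1$. Then
\[
G^{\rm fl}_{kl}(u)=\lambda^k(1-\omega\lambda)^l\int t^{k+l}e^{ut}d\mu .
\]
If $\mu=0$ or $\lambda(1-\omega\lambda)=0$, this matrix has rank at most $1$. In that case $G$ eventually has rank at least $\ell-2>\kappa+1$, and we are done. Otherwise $G^{\rm fl}$ is $J(u)$ multiplied on both sides by fixed invertible matrices. As $s_\tau>0$, the measure $\mu$ is atomless and its support is bounded below. Lemma~\ref{lem:gap} gives $\sv_{\kappa+4}(G^{\rm fl})/\sv_{\kappa+3}(G^{\rm fl})\to0$.

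\emph{Comparison.} Suppose $G(u)$ has rank at most $\kappa+1$ for all $u<0$. Then $G^{\rm sp}+G^{\rm fl}$ has rank at most $\kappa+2$. By Weyl's inequalities,
\[
\sv_{\kappa+3}(G^{\rm fl})\le\sv_1(G^{\rm sp}),\qquad \sv_{\kappa+4}(G^{\rm fl})\ge\sv_{2\kappa+6}(G^{\rm sp}).
\]
Since $\ell=2\kappa+6$, a ratio that tends to $0$ is at least a ratio with a positive limit. This is a contradiction.
\end{proof}

\subsection{From rigidity to a certificate}

We use the Krivine--Stengle Positivstellensatz in the following form \citep[Section 4.4]{BCR}. Let $f$, $\chi_1,\dots,\chi_k$ and finitely many $\phi_e$ be real polynomials. Suppose $f$ vanishes at every real point where all $\chi_i\ge0$ and all $\phi_e=0$. Then there are an integer $q\ge1$, sums of squares $\Sigma_I$ and polynomials $q_e$ such that
\begin{equation}\label{eq:psatz}
f^{2q}+\sum_{I\subseteq[k]}\Sigma_I\prod_{i\in I}\chi_i=\sum_eq_e\phi_e .
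\end{equation}
Multiplying by an even power of $f$, we may take $q$ to be a power of two.

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
\emph{Step 1: a fixed identity.} The Taylor coefficients at $u=0$ of the minors of $G$ of size $\kappa+2$ are polynomials in the finitely many variables $\lambda,\omega,b_\tau,s_\tau,y_{\tau,k}$. By Hilbert's basis theorem, the ideal they generate is already generated by those of order at most some $D$. Call these $\phi_e$.

Introduce one more variable $\gamma$, and let $N=\binom\ell2$. Let the $\chi_i$ be the polynomials
\[
\gamma,\qquad s_\tau-\gamma,\qquad \det H_\tau-\gamma\,y_{\tau,2}^N,
\]
together with all principal minors of the matrices $H_\tau^+=(y_{\tau,k+l})_{0\le k,l\le2\ell}$. Let $f=\gamma\,\omega^2\sum_\tau y_{\tau,2}$.

Suppose that at some real point all $\chi_i\ge0$, all $\phi_e=0$, and $f\ne0$. Then $\gamma>0$, $s_\tau>0$ and $\omega\ne0$, and each $H^+_\tau$ is positive semidefinite. If $y_{\tau,2}=0$, then row $k=1$ of $H_\tau^+$ vanishes and $\tau$ is flat. If $y_{\tau,2}>0$, then $\det H_\tau>0$ and $\tau$ is spread. The second case occurs for some $\tau$, because $f\ne0$.

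The entries of $G$ are analytic on $(-\infty,u_0)$ for some $u_0>0$, since each $g_\tau$ is bounded below and has an exponential tail. All Taylor coefficients of the minors vanish at $0$, so the minors vanish for every $u<0$. This contradicts Lemma~\ref{lem:plane}. Hence \eqref{eq:psatz} holds, and this identity depends only on the base laws.

\emph{Step 2: the side conditions become sums of squares.} Apply the substitution \eqref{eq:sub}, and set $\gamma=c'(\sigma/r)^{2N}$ for a small constant $c'\le1$. Then $\gamma$ and $s_{j\tau}-\gamma$ are non-negative numbers.

Let $Y=\sum_{i\ne j}\bar h_ia_i$. Take independent copies of the labels and of $a$, indexed by $l$, and let $\mathbf 1_l$ indicate that copy $l$ has label $\tau$ in column $j$. By Andr\'eief's form of the Cauchy--Binet identity, the principal minor of $H_\tau^+$ on an index set $I$ equals
\[
\frac1{|I|!}\,\E\Big[\mathbf 1_1\cdots\mathbf 1_{|I|}\ \det\big(Y_l^k\big)_{l\le|I|,\,k\in I}^{\,2}\Big].
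\]
An average of squares of polynomials of bounded degree is a sum of squares. So each principal minor is a sum of squares in $h$.

For $\det H_\tau$ the inner determinant is $\Delta=\prod_{l<l'}(Y_{l'}-Y_l)$. Fix $i\ne j$ and put $p_{\tau i}=\Pr[\tau_j=\tau,\ \tau_i\ne0]$. Keep only the event that all $\ell$ copies have $\tau_j=\tau$ and $\tau_i\ne0$; the rest contributes a sum of squares. Condition on all labels and on all weights outside column $i$. Then $\Delta$ is a polynomial of total degree at most $N$ in the independent variables $a_i^{(1)},\dots,a_i^{(\ell)}$. The monomial $\prod_l(a_i^{(l)})^{l-1}$ has coefficient $\bar h_i^N$.

Let $\psi$ be the product over $l$ of the monic orthogonal polynomial of degree $l-1$ in $a_i^{(l)}$. It is orthogonal to every other monomial of total degree at most $N$. Therefore, conditionally,
\[
\E\Delta^2=\bar h_i^{2N}\,\E\psi^2+\E(\Delta-\bar h_i^N\psi)^2 .
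\]
The base laws have infinite support and the scales are at least $\sigma$, so $\E\psi^2$ is at least a constant times $\sigma^{2N}$. Thus $\det H_\tau\succeq c_1\sigma^{2N}p_{\tau i}^\ell\bar h_i^{2N}$. Averaging over $i$ and using $N\ge\ell$ gives
\[
\det H_\tau\succeq\frac{c_1\sigma^{2N}}r\sum_{i\ne j}(p_{\tau i}\bar h_i^2)^N .
\]

In the other direction, Cauchy--Schwarz gives $0\preceq y_{\tau,2}\preceq c_2r\sum_{i\ne j}p_{\tau i}\bar h_i^2$. Inequalities between sums of squares can be raised to powers. Also $(\sum z_i^2)^N\preceq r^{N-1}\sum z_i^{2N}$ for at most $r$ terms; this follows by induction from $(z_i^2-z_{i'}^2)(z_i^{2k}-z_{i'}^{2k})\succeq0$. Hence
\[
y_{\tau,2}^N\preceq c_2^Nr^{2N-1}\sum_{i\ne j}(p_{\tau i}\bar h_i^2)^N ,
\]
and $\det H_\tau-\gamma y_{\tau,2}^N\succeq0$ once $c'\le c_1/c_2^N$.

\emph{Step 3: conclusion.} Products of sums of squares are sums of squares, and the substitution sends $\phi_e$ to $\Phi_e(h,w,U^j)$. So \eqref{eq:psatz} becomes $f^{2q}\preceq\sum_eq_e\Phi_e(h,w,U^j)$. By \eqref{eq:cov}, for each $i\ne j$,
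\[
f=\gamma\,\bar w_j^2\,\E Y^2\succeq c\gamma p\sigma^2(\bar h_i\bar w_j)^2 .
\]
Take $Q_e=q_e/(c\gamma p\sigma^2)^{2q}$. Each $q_e$ is a fixed polynomial, evaluated at polynomials in $(h,w)$ of bounded degree with coefficients at most $\pl$. The stated bounds follow.
\end{proof}

\section{Detailed analysis for finding vertices}

\begin{proof}[Proof of Theorem~\ref{thm:K}]
\emph{Sampling.} For a monomial of degree at most $2\ell+D$, its average over the rows of $A$ has the same mean as its value at $a$, and has variance $O(1/n)$. By Chebyshev's inequality and a union bound, with probability at least $1-\delta/2$ all these averages are within $\pl/\sqrt n$ of their means. This event depends only on $A$, and we assume it from now on. With \eqref{eq:cov} it gives
\begin{equation}\label{eq:emp}
A^TA/n\succeq(cp\sigma^2/2)\,I .
\end{equation}

\emph{Projection.} Let $V\in\R^{m\times r}$ be the basis chosen in line 1. We have $\sv_{r+1}(\hat M)\le\|\hat M-AW\|\le\epsilon\sqrt n$, so $\|AW(I-VV^T)\|\le2\epsilon\sqrt n$. By \eqref{eq:emp}, $\|W-WVV^T\|\le\pl\epsilon$. Thus $WV$ is $(\alpha/2)$-robust, and the rows of $\hat MV$ are within $\epsilon$ of those of $AWV$. We rename these two matrices $W$ and $\hat M$. Then $\|U^i\|$ and $\|P_i\|_F$ are at most $R/2$.

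The noise changes a monomial of row $t$ by $O(\epsilon)(1+\sum_iA_{ti})^{2\ell+D}$, which averages to at most $\pl\epsilon$. So the coefficients of $\hat\Psi$ and $\Psi$ differ by at most $\pl(n^{-1/2}+\epsilon)$. For large $C$, every functional that obeys the monomial bounds has $|\pE(\hat\Psi-\Psi)|\le\eta/2$.

\emph{Completeness.} By Lemma~\ref{lem:complete}, $\Psi(U^i,W^i)=0$. Evaluation at $(U^i,W^i)$ is therefore feasible, and $P_i\in\mathcal K$.

\emph{Soundness.} Let $\pE$ be feasible, so that $\pE\Psi\le2\eta$. We have $\Phi_e(h,w,U^j)^2\preceq\pl\Psi$ by Cauchy--Schwarz, and $\pE Q_e^2\le\pl$ by the monomial bounds. The form $(f,g)\mapsto\pE[fg]$ is positive semidefinite, so it satisfies Cauchy--Schwarz as well. Theorem~\ref{thm:cert} now gives $\pE(\bar h_i\bar w_j)^{4q}\le\pl\sqrt\eta$. Applying Cauchy--Schwarz repeatedly,
\begin{equation}\label{eq:off}
\pE(\bar h_i\bar w_j)^2\le\pl\eta^{1/(4q)}\qquad(i\ne j).
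\end{equation}
Expand
\[
\pE[wh^T]=\sum_{i,j}\pE[\bar h_i\bar w_j]\,W^j(U^i)^T .
\]
By \eqref{eq:off}, the terms with $i\ne j$ have total norm at most $\pl\eta^{1/(8q)}$. For the others put $\theta_i=\bar h_i\bar w_i$. Then $\sum_i\theta_i=\ip hw$, so $|\sum_i\pE\theta_i-1|\le\sqrt{2\eta}$. Moreover
\[
\theta_i=\theta_i^2+\sum_{j\ne i}(\bar h_i\bar w_j)(\bar h_j\bar w_i)+\theta_i(1-\ip hw),
\]
which gives $\pE\theta_i\ge-\pl\eta^{1/(4q)}$. Hence $(\pE\theta_i)_i$ is within $\pl\eta^{1/(4q)}$ of a probability vector, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the event of Theorem~\ref{thm:K}, and let $\Omega$ be the objective in a given round. Note that $\rho=\delta/(10r^2R)$. By Markov's inequality, $\|\Gamma\|_F\le1/(4R)$ in all rounds, except with probability $\delta/4$.

For $i\ne j$ we have $\mathrm{tr}((P_i-P_j)P_i)=1$, so $\|P_i-P_j\|_F\ge1/R$. Given the earlier rounds, $\Omega(P_i)-\Omega(P_j)$ is thus Gaussian with standard deviation at least $\rho/R$. Put $g=\delta\rho/(4r^3R)$. Except with probability $\delta/4$, all these differences exceed $g$ in absolute value, in all rounds.

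Let $\zeta'=\zeta+8rR^2\zeta/g$, which is at most $\pl\eta^{1/(8q)}$. For large $C_1$ it is at most $1/(8rR)$. We show by induction that $X_1,\dots,X_k$ are within $\zeta'$ of distinct $P_i$.

In round $k$, the penalty is at least $7/8$ at each $P_i$ already found, and at most $1/8$ in absolute value at the others. Since $|\ip\Gamma{P_i}|\le1/4$, the maximizer $P_*$ of $\Omega$ among the $P_i$ is new. The solver returns $X_k\in\mathcal K$ with $\Omega(X_k)\ge\Omega(P_*)-\zeta$. This matrix is within $\zeta$ of a convex combination $\sum\lambda_iP_i$, and $\Omega$ is $3rR$-Lipschitz. Therefore $(1-\lambda_*)g\le4rR\zeta$, and $\|X_k-P_*\|_F\le\zeta'$. This completes the induction.

Each $P_i$ has rank one, singular value at least $1$, and left singular vector $W^i/\|W^i\|$. By Wedin's perturbation bound, the matching $\hat W^k$ is within $O(\zeta')$ of $\pm W^i/\|W^i\|$. The mean of column $k$ of $\hat A$ is then within $\pl(\zeta'+\epsilon)$ of $\pm\|W^i\|\frac1n\sum_tA_{ti}$, with the same sign. The magnitude of this last quantity is at least a constant times $\alpha p\sigma$, so line 8 chooses the signs correctly. Returning to $\R^m$ adds an error of $\pl\epsilon$. The total error is at most $\delta$ when $C_1$ and $C$ are large.
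\end{proof}

\section{Detailed analysis for exact recovery}

\begin{proof}[Proof of Lemma~\ref{lem:zero}]
Let $W_0$ be $W$ with its rows normalized. The row norms of $W$ lie in $[\alpha,1]$, so $\sv_r(W_0)\ge\alpha$. Since $\|\hat W-W_0\|\le\sqrt r\delta\le\alpha/2$, we get $\|W_0\hat W^{-1}-I\|\le2\sqrt r\delta/\alpha$. Also $\|A^t\|\le K\sqrt r$. Thus $(AW\hat W^{-1})_{tj}$ is within $2rK\delta/\alpha\le\alpha/(5K)$ of $\|W^j\|A_{tj}$. That number is either $0$ or at least $\alpha/K$.
\end{proof}

\begin{lemma}\label{lem:rank}
Almost surely, a square submatrix of $A$ is invertible if and only if its nonzero labels contain a perfect matching. Now let $I$ be a set of rows whose zero pattern is known, and let $Z_j=\{t\in I:A_{tj}=0\}$. If $A_{Z_j}$ has rank $r-1$ for every $j$, then $A$ and $W$ can be computed from $M=AW$. This rank condition holds almost surely if each ordered pair is separated by $r-1$ rows of $I$.
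\end{lemma}

\begin{proof}
A minor of $A$ is a polynomial in independent atomless variables. It is a nonzero polynomial exactly when there is a matching, and then it vanishes with probability zero.

The matrices $M$ and $A$ have the same column space. The vectors in this space that vanish on $Z_j$ form a subspace of dimension at most $r-\operatorname{rank}A_{Z_j}=1$. It contains column $j$ of $A$, which is therefore determined up to scale. The rank condition for two different $j$ forces $A$ to have rank $r$, so $M=AW$ then determines $W$.

For the last claim, fix $j$ and greedily assign to the $r-1$ columns $i\ne j$ distinct rows that separate $(i,j)$. This is a matching inside $Z_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We first select rows in which every source is frequent. Let $T$ be a sufficiently large fixed power of $2r/\sigma$, rounded up, and choose $C'$ so that every column has at least $Tr$ nonzero entries. Make $T$ passes over the rows of $M$. In each pass, scan the unused rows in order, and select a row if it is linearly independent of those already selected in that pass.

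Before each pass, every column has at least $r$ unused nonzero entries. By Lemma~\ref{lem:rank} the unused rows have rank $r$. So the pass selects an invertible $r\times r$ block of $A$, which has a nonzero entry in every column. By the same lemma, the selected set $I$ is almost surely a function of $L$ alone. Thus $A_I$ is a $\sigma$-smoothed matrix with $Tr$ rows and $p=1/r$.

Next we precondition. Let $S=A_I^TA_I/|I|$ and $\beta^2=c\sigma^2/(2r)$. On the sampling event, \eqref{eq:emp} and the bound $A_{tj}\le2$ put the eigenvalues of $S$ in $[\beta^2,4r]$. Compute $Q\in\R^{m\times r}$ such that the columns of $M_IQ$ are orthogonal with norm $\beta\sqrt{|I|}$. Then $(WQ)^TS(WQ)$ is $\beta^2$ times the identity. Hence $WQ$ is $\alpha$-robust with $\alpha=\beta/(2\sqrt r)$.

Apply Theorem~\ref{thm:main} to $M_IQ$, with $K=2/\sigma$ and $\delta=\alpha^2/(10rK^2)$. This is allowed because that theorem permits a signed factor that depends on $A_I$. All nonzero entries of $A$ lie in $[1/K,K]$. So Lemma~\ref{lem:zero}, applied to every row of $MQ$, gives the whole zero pattern. Under Condition 1, Lemma~\ref{lem:rank} completes the proof.

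Under Condition 2 we check the rank condition of that lemma on the set of all rows. Suppose $\operatorname{rank}A_{Z_j}<r-1$. Then there is $z\ne0$ with $z_j=0$ and $A_{Z_j}z=0$. For small $\varepsilon>0$, the matrices $A(\mathrm{Id}+\varepsilon ze_j^T)$ and $(\mathrm{Id}-\varepsilon ze_j^T)W$ are non-negative, and their product is $M$. Since $\mathrm{Id}+\varepsilon ze_j^T$ is not a scaled permutation, this contradicts uniqueness.
\end{proof}

\section{Generative models}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
There is no noise, so we may assume $m=r$. In Case 1, choose a uniformly random set $I$ of $\lceil100r^3/p\rceil$ rows. The number of its rows that separate a given pair has mean at least $100r^3$ and variance at most its mean. By Chebyshev's inequality, every pair is separated by $r-1$ rows of $I$, except with probability $0.02$.

The nonzero entries of $A$ have densities $O(1/\sigma)$ and means $O(1)$. So for some $K=O(r|I|/\sigma)$, all nonzero entries of $A_I$ lie in $[1/K,K]$, except with probability $0.01$. Run Algorithm~\ref{alg} on all rows with $\delta=\alpha^2/(100rK^2)$. Lemma~\ref{lem:zero} gives the zero pattern on $I$, and Lemma~\ref{lem:rank} gives the factors. The total failure probability is at most $0.04$.

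In Case 2, multiply each row of $M$ by an independent $\mathrm{Gamma}(d,1)$ variable, as in \citep{AGR}. Given the supports, the nonzero weights become independent standard exponential variables. By a Chernoff bound, every pair is separated by $pn/2$ rows, except with probability $0.01$. Apply Case 1 and undo the row scaling.
\end{proof}

\end{document}
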